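# The Critical Sampling Window of Stochastic Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Dynamic Mode Decomposition (SDMD) and generator EDMD are run on data from a bounded window. The diffusion leaves this window, and no boundary condition is supplied. We determine what these methods compute as a polynomial dictionary grows. For the double-well drift $ax-x^3$ and uniform sampling on $[c-L,c+L]$, the estimated spectrum converges to the Koopman spectrum on the whole line if and only if $c=0$ and $L^2>2a$, whatever the noise level. A narrower centred window yields the unstable spectrum of a problem on the imaginary axis. An off-centre window makes every real number a limit point of eigenvalues. Above the threshold, the eigenfunctions and the semigroup converge as well, even outside the window. With $N$ dictionary functions, $m\ge N$ random samples and $N/m\to\theta$, the threshold moves to $(3-\theta^2)L^2=6a$. We also prove convergence for higher-degree potentials, nonreversible bistable networks and the Stuart–Landau oscillator.

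**Keywords:** stochastic Koopman operator, generator EDMD, spectral convergence, Stokes sectors, Faber polynomials

## 1 Introduction

The Koopman semigroup of a diffusion encodes its relaxation rates, metastable sets and conditional expectations. Extended Dynamic Mode Decomposition (EDMD) [2] estimates it by least squares on a dictionary, and generator EDMD (gEDMD) [3] does the same for the generator. The SDMD method of Xu et al. [1] turns the gEDMD matrix into a one-step operator $I+\Delta t\,\widehat G^{-1}\widehat H$.

The analysis in [1] assumes that the semigroup acts on $L^2(\rho)$, where $\rho$ is the sampling distribution. Three of its four experiments take initial conditions from a bounded set: an annulus, an interval and a rectangle. The noise carries trajectories out of these sets, so the semigroup is not defined on the corresponding $L^2$ spaces. The algorithm nevertheless returns a spectrum. Does it describe the killed process, the reflected process, the process on the whole space, or something else?

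Existing convergence results do not decide this. In [4], EDMD is shown to converge strongly on $L^2(\rho)$. In [5], the authors obtain Monte Carlo rates and subsequential spectral results for gEDMD, with boundary conditions built into the domain of the generator. In [6], the gEDMD semigroups are shown to converge when the true semigroup is quasi-contractive on $L^2(\rho)$. Spaces of analytic functions give spectral convergence for expanding circle maps in [7], where no trajectory leaves the sampled set.

Related questions occur elsewhere. Griffiths [8] and Renardy [9] identified the condition that finite elements implicitly impose at an untreated outflow boundary. In [10], spectral determinants are derived for tau methods with constant coefficients and prescribed boundary conditions. The closest precedent is the Hill determinant, a Taylor truncation known to give wrong eigenvalues for some sextic oscillators [11]. It is analogous to a window of length zero in our problem.

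Our contributions are the following.

- **Classification of windows.** For the double well, we decide for every sampling interval whether the spectrum converges. We find the exact error when it does, and identify the failure when it does not.
- **Semigroup convergence on the whole line.** Above the threshold, SDMD is stable for $\Delta t\lesssim N^{-2}$, with error $O(\Delta t+e^{-\eta\sqrt N})$. The proof uses a data-dependent inner product in place of that of $L^2(\rho)$.
- **A joint limit without oversampling.** We locate the threshold for every limiting ratio $N/m\in[0,1]$. Even $m=N$ random points give a spatial error $e^{-\eta\sqrt m}$.
- **Further systems.** We give explicit sufficient windows for polynomial potentials, bistable networks and the Stuart–Landau equation.

Sections 2 and 3 introduce the operator and the estimator. Section 4 contains the main theorems, Section 5 the applications, and Section 6 the conclusion. Two asymptotic lemmas are proved in the appendix.

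## 2 Stochastic Koopman Operator of the Double Well

Fix $a\in\mathbb R$, let $V(x)=x^4/4-ax^2/2$, and consider
$$dX_t=(aX_t-X_t^3)\,dt+\sqrt2\,dW_t .$$
The Koopman semigroup and its generator are
$$\mathcal K^tf(x)=\mathbb E[f(X_t)\mid X_0=x],\qquad \mathcal Af=f''+(ax-x^3)f'.$$
The generator is self-adjoint on $L^2(\mathbb R,e^{-V}dx)$. Its spectrum consists of simple eigenvalues $0=\lambda_0>\lambda_1>\cdots\to-\infty$, and the eigenfunction $\phi_n$ has the parity of $n$.

The substitution $x=iy$ turns $\mathcal A$ into minus the generator with parameter $-a$. On the imaginary axis, $\mathcal A$ therefore has the eigenvalues
$$\tilde\lambda_n=-\lambda_n(-a),\qquad 0=\tilde\lambda_0<\tilde\lambda_1<\cdots\to+\infty .$$
We call these the *ghost spectrum*.

**Remark 2.1.** Noise of strength $\sqrt{2\varepsilon}$ reduces to this case through $x=\varepsilon^{1/4}y$ and a change of time scale. Both $a$ and $L^2$ are divided by $\sqrt\varepsilon$, so the thresholds below do not depend on $\varepsilon$.

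## 3 Computation Method on a Sampling Window

**Notation.** Let $\mathcal F_N$ be the complex polynomials of degree less than $N$, with basis $\psi_j=x^j$. The probability measure $\nu=\nu_N$ is either the sampling distribution or the empirical measure of the data. Constants $C$ may change from line to line and do not depend on $N$.

**Assumption 3.1.** The support of $\nu_N$ has at least $N$ points and lies in a fixed interval $[-\Lambda,\Lambda]$.

Put $\widehat G_{jk}=\int\psi_j\psi_k\,d\nu$ and $\widehat H_{jk}=\int\psi_j\mathcal A\psi_k\,d\nu$. Let $P$ be the $L^2(\nu)$ projection onto $\mathcal F_N$. The gEDMD matrix $\widehat G^{-1}\widehat H$ and the SDMD matrix represent
$$\mathcal A_N=P\mathcal A|_{\mathcal F_N},\qquad K_{N,\Delta t}=I+\Delta t\,\mathcal A_N .$$
As in the analysis of [1], the values $\mathcal A\psi_k$ are exact and there is no regularization.

Let $\pi_n$ be the monic orthogonal polynomials of $\nu$, with $\pi_N=x^N-Px^N$, and let $\beta_n=\|\pi_n\|_\nu^2/\|\pi_{n-1}\|_\nu^2$. The zeros $\xi_1,\dots,\xi_N\in[-\Lambda,\Lambda]$ of $\pi_N$ are the eigenvalues of the Jacobi matrix $Px|_{\mathcal F_N}$. The ratio $\pi_{N-1}/\pi_N$ is a diagonal entry of its resolvent. Together with orthogonality, this gives
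$$P(x\pi_N)=\beta_N\pi_{N-1},\qquad 0\le\beta_N\le\Lambda^2,\qquad \Big|\frac{\pi_{N-1}(x)}{\pi_N(x)}\Big|\le\frac1{|x|-\Lambda}\quad(|x|>\Lambda).\tag{1}$$
The outcome will be decided by the first two of the moments $\mu_j=N^{-1}\sum_i\xi_i^j$.

**Definition 3.2.** The sequence $(\nu_N)$ is

- *wide* if $N^{1/4}\mu_1\to0$ and $\liminf\mu_2>a$;
- *narrow* if $N^{1/4}\mu_1\to0$ and $\limsup\mu_2<a$;
- *off-centre* if $N^{1/4}|\mu_1|\to\infty$.

For the uniform measures on $[-L,L]$ and on the grid $y_i=-L+2Li/(m+1)$, $1\le i\le m$, one has respectively [14]
$$\beta_n=\frac{L^2n^2}{4n^2-1},\qquad \beta_n=\frac{L^2n^2}{4n^2-1}\cdot\frac{m^2-n^2}{(m+1)^2}.\tag{2}$$
Take traces of powers of the Jacobi matrix. For the uniform measure on $[c-L,c+L]$ this gives $\mu_1=c$, and each $\mu_j$ is within $O(1/N)$ of a limit. The limit of $\mu_2$ is $c^2+L^2/2$.

## 4 Convergence Analysis

The analysis has three parts.

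**Spectrum.** An exact formula for the characteristic polynomial shows which boundary conditions the data select.

**Semigroup.** An energy estimate controls the joint limit $N\to\infty$, $\Delta t\to0$.

**Finite data.** We determine $\mu_1$ and $\mu_2$ for random samples.

### 4.1 Convergence of the Spectrum

For a discrete set $\Sigma$, we write $\sigma(\mathcal A_N)\to\Sigma$ if every disc whose boundary avoids $\Sigma$ eventually contains as many eigenvalues of $\mathcal A_N$, counted with multiplicity, as points of $\Sigma$.

**Theorem 4.1.** Let $\nu$ be uniform on $[c-L,c+L]$. Then $\sigma(\mathcal A_N)\to\{\lambda_n\}$ if and only if $c=0$ and $L^2>2a$. More precisely:

1. If $c=0$ and $L^2>2a$, then for each $n\ge1$ the eigenvalue $\lambda_{n,N}$ nearest to $\lambda_n$ satisfies
$$|\lambda_{n,N}-\lambda_n|=(C_n+o(1))\,e^{-(L^2/2-a)\sqrt N},\qquad C_n>0.$$
2. If $c=0$ and $L^2<2a$, then $\sigma(\mathcal A_N)\to\{\tilde\lambda_n\}$.
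3. If $c=0$ and $L^2=2a$, then $\limsup_N\operatorname{dist}(\lambda_n,\sigma(\mathcal A_N))>0$ for every $n\ge1$.
4. If $c\ne0$, then $\liminf_N\operatorname{dist}(\lambda,\sigma(\mathcal A_N))=0$ for every $\lambda\in\mathbb R$.

The condition $L^2>2a$ is equivalent to $V(L)>V(0)$: the window must reach above the barrier. For arbitrary data we have the following.

**Theorem 4.2.** If $(\nu_N)$ is wide, then $\sigma(\mathcal A_N)\to\{\lambda_n\}$. If it is narrow, then $\sigma(\mathcal A_N)\to\{\tilde\lambda_n\}$. If it is off-centre, then
$$\liminf_N\ \max_{n=1,2}\operatorname{dist}(\lambda_n,\sigma(\mathcal A_N))>0 .$$

The proofs use three lemmas. The first describes Sibuya's subdominant solutions [12] in our normalization.

**Lemma 4.3.** For $k=0,1,2,3$ there is a solution $u_k(x,\lambda)$ of $\mathcal Au=\lambda u$, entire in both variables, such that
$$u_k=1+O(|x|^{-2}),\qquad u_k'=O(|x|^{-3})\qquad\text{as }x\to\infty,\ |\arg x-k\pi/2|\le\pi/10,$$
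locally uniformly in $\lambda$. The values and derivatives at $x=0$ form the vectors
$$\mathbf u=(g_o,\ \tilde g_o,\ g_o,\ \tilde g_o)^\top,\qquad \mathbf u'=(g_e,\ -i\tilde g_e,\ -g_e,\ i\tilde g_e)^\top.\tag{3}$$
The four functions of $\lambda$ in (3) are real on $\mathbb R$ and have only simple zeros. The zeros of $g_o$ and $g_e$ are the $\lambda_n$ with $n$ odd and even, respectively. Those of $\tilde g_o$ and $\tilde g_e$ are the corresponding $\tilde\lambda_n$.

For a polynomial $q$, define
$$I_k(q)=\int_0^{i^k\infty}q\,u_k\,e^{-V}dx,\qquad \mathbf I(q)=(I_0(q),\dots,I_3(q))^\top .$$
Put $R=N^{1/4}$. For small $\tau$, let $\chi_N(\tau)$ be the value of
$$\varphi(y)=\log y-\frac{y^4}4+\frac{a\tau^2y^2}2-\sum_{j\ge1}\frac{\mu_j\tau^j}{jy^j}$$
at its critical point near $1$. At $\tau=0$ we have $\varphi'(1)=0$ and $\varphi''(1)=-4$. The critical point is therefore $1+\mu_1\tau/4+O(\tau^2)$, and uniformly in $N$,
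$$\chi_N(\tau)=-\frac14-\mu_1\tau+\Big(\frac{a-\mu_2}2+\frac{\mu_1^2}8\Big)\tau^2+O(\tau^3).\tag{4}$$
Set
$$J_k=\sqrt{\frac{\pi}{2N}}\,(i^kR)^{N+1}\exp\big(N\chi_N(i^{-k}/R)\big).$$
The Taylor coefficients of $\chi_N$ are real, so $J_3=\overline{J_1}$.

**Lemma 4.4.** Let $\pi_N$ be any monic polynomials of degree $N$ with zeros in $[-\Lambda,\Lambda]$. Fix $j\ge0$. Suppose that polynomials $q$, depending on $N$, satisfy $|q(x)/(x^j\pi_N(x))-1|\le C/|x|$ for $|x|\ge2\Lambda$. Then, locally uniformly in $\lambda$,
$$I_k(q)=(i^kR)^jJ_k\,(1+o(1)).$$

By (1), the kernel of $P$ in $\mathcal F_{N+2}$ is spanned by
$$q_0=\pi_N,\qquad q_1=x\pi_N-\beta_N\pi_{N-1},$$
and Lemma 4.4 applies to these with $j=0$ and $j=1$.

**Lemma 4.5.** For $N\ge2$, the function
$$D_N(\lambda)=\det[\mathbf u,\ \mathbf u',\ \mathbf I(q_0),\ \mathbf I(q_1)]$$
is a nonzero constant multiple of $\det(\mathcal A_N-\lambda)$.

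*Proof.* Put $T=\mathcal A-\lambda$. Green's formula on each ray gives $\mathbf I(Tf)=f(0)\mathbf u'-f'(0)\mathbf u$ for polynomials $f$. Hence $\mathbf I$ annihilates
$$Tx^n=-nx^{n+2}+(an-\lambda)x^n+n(n-1)x^{n-2},\qquad n\ge2.\tag{5}$$
Let $E_n(\lambda)=\det[\mathbf I(x^n),\dots,\mathbf I(x^{n+3})]$. By (5), $E_{n+1}=-(n+1)E_n$. Lemma 4.4 with $\pi_n=x^n$ gives
$$E_n(\lambda)=n^{3/2}J_0J_1J_2J_3\big(\det[i^{jk}]_{j,k=0}^3+o(1)\big).$$
The leading term is nonzero and independent of $\lambda$. Therefore $E_0$ is a nonzero constant.

The polynomials $1,x,x^2,x^3,Tx^2,\dots,Tx^{N-1}$ form a triangular basis of $\mathcal F_{N+2}$. Thus, for $f_1,\dots,f_4\in\mathcal F_{N+2}$,
$$\det[\mathbf I(f_1),\dots,\mathbf I(f_4)]=\frac{(-1)^NE_0}{(N-1)!}\det[f_1,\dots,f_4,Tx^2,\dots,Tx^{N-1}],$$
where the right side uses monomial coordinates. Indeed, both sides are alternating forms on the same four-dimensional quotient, and they agree at $(1,x,x^2,x^3)$.

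Take $(f_1,\dots,f_4)=(T1,Tx,q_0,q_1)$. The left side is $D_N$. On the right, subtracting multiples of $q_0$ and $q_1$ replaces each $Tx^n$ by $PTx^n$. The resulting determinant is $\det(\mathcal A_N-\lambda)$. ∎

**Proof of Theorem 4.2.** Let $\Omega_{jk}=u_j(0)u_k'(0)-u_j'(0)u_k(0)$. Laplace expansion and Lemma 4.4 give
$$D_N=R\sum_{j<k}(-1)^{j+k+1}\,\Omega_{jk}\,J_{j'}J_{k'}\,\big(i^{k'}-i^{j'}+o(1)\big),\tag{6}$$
where $j'<k'$ are the two remaining indices. By (4), up to an additive term independent of $k$,
$$\frac{\log|J_k|}{\sqrt N}=-N^{1/4}\mu_1\cos\frac{k\pi}2+(-1)^k\Big(\frac{a-\mu_2}2+\frac{\mu_1^2}8\Big)+o(1).\tag{7}$$

For wide data, $J_0$ and $J_2$ are $o(|J_1|)$. A constant multiple of $D_N$ then converges locally uniformly to $\Omega_{02}=-2g_og_e$. For narrow data the roles are exchanged, and the limit is $\Omega_{13}=2i\tilde g_o\tilde g_e$. Lemmas 4.3 and 4.5 and Hurwitz's theorem prove the first two claims.

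For off-centre data we may assume $\mu_1>0$, by reflection. Then $|J_2|\gg|J_1|=|J_3|\gg|J_0|$, so
$$D_N=RJ_2\big[(1-i)\overline{J_1}\,\Omega_{01}-(1+i)J_1\Omega_{03}+o(|J_1|)\big].$$
Put $\vartheta_N=\arg((1+i)J_1)$. By (3), a constant multiple of $D_N$ equals $h_{\vartheta_N}+o(1)$, where
$$h_\vartheta=\cos\vartheta\;g_o\tilde g_e-\sin\vartheta\;g_e\tilde g_o.\tag{8}$$
The values $h_\vartheta(\lambda_1)$ and $h_\vartheta(\lambda_2)$ are fixed nonzero multiples of $\sin\vartheta$ and $\cos\vartheta$. They cannot both vanish. Passing to subsequences on which $\vartheta_N$ converges modulo $2\pi$ proves the last claim. ∎

**Proof of Theorem 4.1.** For $c=0$ we have $\mu_1=0$ and $\mu_2\to L^2/2$. Theorem 4.2 gives part 2, and convergence when $L^2>2a$.

Replacing all $\mu_j$ by their limits changes $\chi_N(i^{-k}/R)$ by $O(N^{-5/4})$. At the cost of a factor $1+o(1)$ in $J_k$, we may therefore replace $\chi_N$ by a fixed analytic function $\chi$ with real coefficients.

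Let $c=0$. Then $\chi$ is even, and its $\tau^4$ term contributes equally to all $J_k$. Hence
$$J_0/J_1=i^{-N-1}\varrho_N(1+o(1)),\qquad \varrho_N=e^{-(L^2/2-a)\sqrt N}.$$
One of $q_0,q_1$ is odd and the other even. Call them $q_o$ and $q_e$. We have $I_{k+2}(q_o)=I_k(q_o)$ and $I_{k+2}(q_e)=-I_k(q_e)$. Adding and subtracting rows gives
$$D_N=\pm4\,[g_oI_1(q_o)-\tilde g_oI_0(q_o)]\,[g_eI_1(q_e)+i\tilde g_eI_0(q_e)].$$
On a compact set and for large $N$, the eigenvalues are thus the zeros of
$$\big[g_o\pm(1+o(1))\varrho_N\tilde g_o\big]\,\big[g_e\pm(1+o(1))\varrho_N\tilde g_e\big].\tag{9}$$
Each sign depends only on $N$ and is reversed by $N\mapsto N+2$.

Part 1 follows, with $C_n=|\tilde g_o/\partial_\lambda g_o|(\lambda_n)$ for odd $n$ and the analogous constant for even $n$.

In part 3, $\varrho_N=1$. For odd $n$, the first factor of (9) stays away from zero near $\lambda_n$. The limit of the second cannot vanish at $\lambda_n$ for both signs. For even $n\ge2$, exchange the two factors.

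Finally, let $c>0$. For $N$ divisible by $4$,
$$\vartheta_N=\tfrac{3\pi}4+cN^{3/4}+c'N^{1/4}+o(1)\pmod{2\pi}$$
with a constant $c'$. The right side diverges while its increments tend to zero, so every angle is a limit point. Given a real $\lambda$, choose $\vartheta$ with $h_\vartheta(\lambda)=0$ in (8). Since $h_\vartheta\not\equiv0$, Hurwitz's theorem proves part 4. The case $c<0$ follows by reflection. ∎

**Remark 4.6.** In parts 2 and 4, $\sup_N\|e^{t\mathcal A_N}\|=\infty$ for every $t>0$, whatever norms are put on $\mathcal F_N$. This includes $a<L^2<2a$, where the window contains both wells and, for weak noise, almost all of the invariant mass. It does not contradict [1], whose standing assumption excludes such windows.

### 4.2 Convergence of the Semigroup

**Theorem 4.7.** Let $(\nu_N)$ be wide. Choose $\alpha>a$ and $\eta>0$ with $\alpha+2\eta<\liminf\mu_2$, and put
$$w(x)=e^{x^4/4-\alpha x^2/2},\qquad \|f\|_w=\sup_{x\in\mathbb R}|f(x)|/w(x).$$
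There are $c_0,\omega>0$ such that, for every polynomial $f$, all large $N$, all $0<\Delta t\le c_0N^{-2}$ and all $t=k\Delta t$,
$$\|K_{N,\Delta t}^kf-\mathcal K^tf\|_w\le C_f\,e^{\omega t}\big(\Delta t+e^{-\eta\sqrt N}\big).\tag{10}$$
Moreover, order the eigenvalues of $\mathcal A_N$ by decreasing real part. For each $n$, the eigenvalue with index $n$ tends to $\lambda_n$, and its suitably normalized eigenfunction tends to $\phi_n$ locally uniformly on $\mathbb C$.

Letting $\Delta t\to0$ gives the corresponding bound for $e^{t\mathcal A_N}$.

**A basis adapted to the data.** We use the Faber polynomials [13] of
$$\Phi(x)=\pi_N(x)^{1/N}=x\exp\Big(-\sum_{j\ge1}\frac{\mu_j}{jx^j}\Big),\qquad |x|>\Lambda .$$
Thus $F_n$ is the polynomial part of $\Phi^n$ at infinity. In particular, $F_N=\pi_N$.

The function $\Phi(x)-x$ is bounded on $|x|\ge2\Lambda$, uniformly in $N$. For a large $r=r(\Lambda)$, the inverse $\Psi$ of $\Phi$ therefore exists on $|z|\ge r$, with $|\Psi|\ge2\Lambda$ and with $\Psi(z)-z$ and $1/\Psi'$ uniformly bounded. Write
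$$\Psi(z)=z+\sum_{j\ge0}b_jz^{-j},\qquad \frac1{\Psi'(z)}=1+b_1z^{-2}+\sum_{j\ge3}d_jz^{-j}.$$
Then $b_0=\mu_1$, $b_1=(\mu_2-\mu_1^2)/2\ge0$ and $|b_j|,|d_j|\le Cr^j$.

The coefficient of $F_n$ in a polynomial $f$ is
$$\frac1{2\pi i}\oint_{|z|=r}f(\Psi(z))\,z^{-n-1}dz.\tag{11}$$
Take polynomial parts of $x\Phi^n$ and $(\Phi^n)'$, noting that the coefficient of $x^{-1}$ in $\Phi^n$ is $-nb_n$. With $F_n=0$ for $n<0$, we obtain
$$xF_n=F_{n+1}+\sum_{j\ge0}b_jF_{n-j}+nb_n,\qquad F_n'=n\Big(F_{n-1}+b_1F_{n-3}+\sum_{j\ge3}d_jF_{n-1-j}\Big).\tag{12}$$

Declare the polynomials $e_n=F_n/(n!)^{1/4}$ orthonormal, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the resulting inner product and norm. By (11), $\|f\|\le C_f$ for each fixed polynomial. Define $Se_n=e_{n+1}$ and $\mathsf ne_n=(n+1)e_n$.

We write $M=O_s$, and say that $M$ has order $s$, if for every $p>0$ its matrix in this basis satisfies
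$$|M_{kn}|\le C_p(1+n)^se^{-p|k-n|}$$
uniformly in $N$. Orders add under multiplication, $[S,\mathsf n^s]=O_{s-1}$, and $SS^*-I$ has every order. For $M=O_s$, Schur's test gives $\|Mf\|\le C\|\mathsf n^sf\|$ and $|\langle Mf,f\rangle|\le C\|\mathsf n^{s/2}f\|^2$.

**Lemma 4.8.** Under Assumption 3.1, $\mathcal A$ and $\mathcal A_N$ have order $3/2$, and for $f\in\mathcal F_N$,
$$\operatorname{Re}\langle\mathcal A_Nf,f\rangle\le\big(a-\mu_2+3N^{1/4}|\mu_1|\big)\|\mathsf n^{1/2}f\|^2+C\|\mathsf n^{3/8}f\|^2 .$$

*Proof.* For $j_0\le j\le n$ we have $n!/(n-j)!\ge(j-j_0)!\,n!/(n-j_0)!$. The factorial weights therefore absorb the growth of $b_j$ and $d_j$, and (12) gives
$$x=S\mathsf n^{1/4}+\mu_1+b_1S^*\mathsf n^{-1/4}+O_{-1/2},\qquad \partial=S^*\mathsf n^{3/4}+b_1S^{*3}\mathsf n^{1/4}+O_0 .$$
Multiplying these expansions yields
$$\partial^2=S^{*2}\mathsf n^{3/2}+2b_1S^{*4}\mathsf n+O_{3/4},\qquad x\partial=\mathsf n+O_{3/4},$$
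$$x^3\partial=S^2\mathsf n^{3/2}+3\mu_1S\mathsf n^{5/4}+(3\mu_1^2+4b_1)\mathsf n+O_{3/4}.$$
Consequently
$$\begin{aligned}\mathcal A={}&\mathsf n^{3/4}(S^{*2}-S^2)\mathsf n^{3/4}-3\mu_1\mathsf n^{5/8}S\mathsf n^{5/8}\\&+\mathsf n^{1/2}(a-3\mu_1^2-4b_1+2b_1S^{*4})\mathsf n^{1/2}+O_{3/4}.\end{aligned}$$
The first term is skew-symmetric.

Put $g=\mathsf n^{1/2}f=\sum_{n<N}g_ne_n$. Since $g_{N+3}=0$, we have $2\operatorname{Re}\langle S^{*4}g,g\rangle\le2\|g\|^2-|g_{N-1}|^2$. Also $2b_1+3\mu_1^2\ge\mu_2$. Hence
$$\operatorname{Re}\langle\mathcal Af,f\rangle\le(a-\mu_2+3N^{1/4}|\mu_1|)\|g\|^2-b_1|g_{N-1}|^2+C\|\mathsf n^{3/8}f\|^2.\tag{13}$$

It remains to compare $P$ with the orthogonal projection $\Pi$ onto $\mathcal F_N$ in the new inner product. Both annihilate $F_N$. By (1) and (11), the coefficient of $F_{N-1-j}$ in $\pi_{N-1}$ is $O(r^j)$. Apply $P$ to the first identity in (12) with $n=N$. This gives
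$$PF_{N+1}=(\beta_N-b_1)F_{N-1}+\sum_{j\ge1}t_jF_{N-1-j},\qquad |t_j|\le C(2r)^j .$$
Among the $\mathcal AF_n$ with $n<N$, only $\mathcal AF_{N-1}$ contains $F_{N+1}$, with coefficient $-(N-1)$. So $\mathcal A_N-\Pi\mathcal A$ has order $1$. Up to a term of order $3/4$, its quadratic form is $(b_1-\beta_N)|g_{N-1}|^2$. Add this to (13) and use $\beta_N\ge0$. ∎

**Lemma 4.9.** Let $(\nu_N)$ be wide, and let $\eta'>0$ satisfy $\alpha+2\eta'<\liminf\mu_2$. For large $N$ and all $n\le N+3$,
$$\|e_n\|_w\le Ce^{-\eta'\sqrt n}.$$

*Proof.* We have $|\Phi(x)|\le|x|+\Lambda$. Cauchy's formula on $|x|=2\Lambda$ and the maximum principle give
$$|F_n(x)|\le|\Phi(x)|^n+C^{n+1}\quad(|x|\ge3\Lambda),\qquad |F_n(x)|\le C^{n+1}\quad(|x|\le3\Lambda).\tag{14}$$
Only the term $|\Phi|^n$ and large $n$ need attention. Write $|x|=n^{1/4}y$. Since $n!\ge(n/e)^n$,
$$\log\frac{|\Phi(x)|^n}{(n!)^{1/4}w(x)}\le n\Big(\log y+\frac{1-y^4}4\Big)+n\log\Big|\frac{\Phi(x)}x\Big|+\frac{\alpha y^2\sqrt n}2 .$$
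The first bracket is nonpositive and vanishes only at $y=1$. For $|y-1|\le\delta$, the other two terms total at most
$$\sqrt n\Big(\frac{n^{1/4}|\mu_1|}y-\frac{\mu_2}{2y^2}+\frac{\alpha y^2}2+Cn^{-1/4}\Big).$$
This is at most $-\eta'\sqrt n$ if $\delta$ is small and $n,N$ are large. For $|y-1|>\delta$, the bound $|\Phi|\le|x|+\Lambda$ makes the whole expression at most $-c_\delta n$, with $c_\delta>0$. ∎

**Proof of Theorem 4.7.** *Stability.* By Lemma 4.8 there are $\delta_0,\omega>0$ such that, for large $N$ and $g\in\mathcal F_N$,
$$\operatorname{Re}\langle\mathcal A_Ng,g\rangle\le\omega\|g\|^2-\delta_0\|\mathsf n^{1/2}g\|^2,\qquad \|\mathcal A_Ng\|^2\le CN^2\|\mathsf n^{1/2}g\|^2.\tag{15}$$
Expanding $\|g+\Delta t\,\mathcal A_Ng\|^2$ shows that $\|K_{N,\Delta t}\|\le e^{\omega\Delta t}$ for $\Delta t\le c_0N^{-2}$.

Next, $\mathcal Aw/w=(a-\alpha)x^4+O(1+x^2)$ is bounded above. After enlarging $\omega$, Itô's formula and Fatou's lemma give $\mathcal K^tw\le e^{\omega t}w$.

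*Consistency.* Apply Lemma 4.9 with some $\eta'>\eta$. The operator $\mathcal A-\mathcal A_N:\mathcal F_N\to\mathcal F_{N+2}$ has order $3/2$ and vanishes on $\mathcal F_{N-2}$. The operator $\mathcal A^2:\mathcal F_N\to\mathcal F_{N+4}$ has order $3$. Summing over the basis gives, for $g\in\mathcal F_N$,
$$\|(\mathcal A-\mathcal A_N)g\|_w\le Ce^{-\eta\sqrt N}\|g\|,\qquad \|g\|_w+\|\mathcal A^2g\|_w\le C\|g\|.\tag{16}$$
Dynkin's formula applies to polynomials because all moments of $X_t$ are locally bounded in time. Using it twice,
$$\mathcal K^{\Delta t}g-K_{N,\Delta t}g=\Delta t(\mathcal A-\mathcal A_N)g+\int_0^{\Delta t}(\Delta t-s)\,\mathcal K^s\mathcal A^2g\,ds .$$
Insert this into
$$\mathcal K^{k\Delta t}f-K_{N,\Delta t}^kf=\sum_{j=0}^{k-1}\mathcal K^{(k-1-j)\Delta t}(\mathcal K^{\Delta t}-K_{N,\Delta t})K_{N,\Delta t}^jf .$$
The stability bounds and (16) give (10), after increasing $\omega$ to absorb a factor $t$.

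*Eigenpairs.* Suppose $\mathcal A_Ng=\lambda g$, $\|g\|=1$ and $\operatorname{Re}\lambda\ge-M$. By (15), $\|\mathsf n^{1/2}g\|\le C_M$. Hence some coefficient $g_j$ with $j\le C_M$ has $|g_j|\ge1/C_M$. Since $|\lambda g_j|\le C(1+j)^{3/2}$, the eigenvalue is bounded independently of $N$. Theorem 4.2 now gives convergence of the ordered eigenvalues.

By (14), the unit eigenvectors with index $n$ form a normal family on $\mathbb C$. Any limit is nonzero, by (11) and the lower bound on $|g_j|$. By (16), it solves $\mathcal Ag=\lambda_ng$ and is $O(w)$ on $\mathbb R$. A solution independent of $\phi_n$ grows like $e^V/x^3$ at $+\infty$ (see the appendix), which is not $O(w)$. So every limit is a nonzero multiple of $\phi_n$. ∎

### 4.3 Convergence with Finite Data

**Theorem 4.10.** Let $\nu_N$ be the empirical measure of $m=m(N)\ge N$ independent uniform points in $[c-L,c+L]$, and let $N/m\to\theta\in[0,1]$. Almost surely, $(\nu_N)$ is

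- wide if $c=0$ and $(3-\theta^2)L^2>6a$;
- narrow if $c=0$ and $(3-\theta^2)L^2<6a$;
- off-centre if $c\ne0$.

Thus a centred window with $L^2>3a$ needs no oversampling. For $2a<L^2<3a$, the number of samples per dictionary function decides between the true spectrum and the ghost. The dependence on $\theta$ reflects the constrained zero distribution of discrete orthogonal polynomials found by Rakhmanov [16]. We derive the required moments directly.

**Proof of Theorem 4.10.** By translation, it suffices to take $c=0$ and show that almost surely
$$N^{1/4}\mu_1\to0,\qquad \mu_2\to L^2(3-\theta^2)/6 .$$
Put $Z_g=\operatorname{tr}(PgP)$. Then $N\mu_1=Z_x$ and $N\mu_2=Z_{x^2}-\beta_N$.

*Fluctuations.* Suppose $m>N$, and let $Z_g^{(i)}$ be computed without the sample $x_i$. Put $v_j=(1,x_j,\dots,x_j^{N-1})^\top$ and
$$G=\sum_{j\ne i}v_jv_j^\top,\qquad M=\sum_{j\ne i}g(x_j)v_jv_j^\top,\qquad s_i=v_i^\top G^{-1}v_i .$$
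The Sherman–Morrison formula gives
$$|Z_g-Z_g^{(i)}|=\frac{|g(x_i)s_i-v_i^\top G^{-1}MG^{-1}v_i|}{1+s_i}\le2\|g\|_\infty\frac{s_i}{1+s_i}.$$
The numbers $s_i/(1+s_i)$ are the diagonal entries of an orthogonal projection of rank $N$. Therefore $Y_i=Z_g-Z_g^{(i)}$ satisfies $\sum_iY_i^2\le4N\|g\|_\infty^2$. For $m=N$ we have $Z_g=\sum_ig(x_i)$, and the same holds with $Y_i=g(x_i)$.

Let $\mathbb E_i$ denote conditioning on $x_1,\dots,x_i$. The martingale differences of $Z_g$ are $(\mathbb E_i-\mathbb E_{i-1})Y_i$. Burkholder's inequality [17] bounds the $L^8$ norm of a martingale by a constant times that of its square function. Stein's inequality [18] states that $\|(\sum_i|\mathbb E_iY_i|^2)^{1/2}\|_8\le C\|(\sum_iY_i^2)^{1/2}\|_8$ for any filtration. Together they give $\|Z_g-\mathbb EZ_g\|_8\le C\sqrt N$.

Markov's inequality and Borel–Cantelli now give $Z_g-\mathbb EZ_g=o(N^{3/4})$ almost surely. By symmetry $\mathbb EZ_x=0$, so only $\mathbb EZ_{x^2}$ remains to be found.

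*The mean for $\theta>0$.* Define
$$\ell_\nu(s)=\log\det\Big[\int x^{j+k}e^{sx^2}d\nu\Big]_{0\le j,k<N}.$$
Then $\ell_\nu'(0)=Z_{x^2}$. If $P_s$ is the projection for $e^{sx^2}\nu$, differentiating twice gives
$$0\le\ell_\nu''(s)=\|(I-P_s)x^2P_s\|_{\rm HS}^2\le2L^4,\tag{17}$$
because this operator has rank at most two. This is the usual variance bound for orthogonal polynomial ensembles; compare [19].

Let $\gamma_m$ be the grid measure in (2). By Cauchy–Binet, $e^{\ell_\nu(s)}$ is a sum over $N$-point subsets of squared Vandermonde determinants, weighted by $m^{-N}\prod e^{sx_i^2}$. Compare the ordered sample with the grid term by term:
$$|\ell_\nu(s)-\ell_{\gamma_m}(s)|\le2\sum_{i<j}\Big|\log\frac{x_{(j)}-x_{(i)}}{y_j-y_i}\Big|+|s|\sum_i|x_{(i)}^2-y_i^2|.$$
For $k=j-i$, the ratio has the law of $(\Gamma_k/k)/(\Gamma_{m+1}/(m+1))$, where the $\Gamma_k$ are partial sums of standard exponential variables. We have $\mathbb E|\log(\Gamma_k/k)|\le Ck^{-1/2}$ and $\mathbb E|x_{(i)}-y_i|\le Cm^{-1/2}$. Hence
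$$|\mathbb E\ell_\nu(s)-\ell_{\gamma_m}(s)|\le C(m^{3/2}+|s|m^{1/2}).\tag{18}$$
Taylor's formula with $s=m^{3/4}$, together with (17), gives $\mathbb EZ_{x^2}=\ell_{\gamma_m}'(0)+O(m^{3/4})$. By (2),
$$\ell'_{\gamma_m}(0)=2\sum_{n=1}^{N-1}\beta_n+\beta_N=\frac{NL^2}2\Big(1-\frac{\theta^2}3\Big)+o(N),$$
as required.

*The mean for $\theta=0$.* Let $\rho$ be uniform on $[-L,L]$, and put $Q=\ell_\rho-\mathbb E\ell_\nu$. Concavity of $\log\det$ gives $Q\ge0$. It also shows that $\mathbb E\ell_\nu$ increases with $m$, since an empirical Gram matrix is the average of those of its subsamples of a given size.

Compare with a sample of size $kN$, for a fixed integer $k\ge2$. For any probability measure, $\ell(0)=\sum_{n=1}^{N-1}(N-n)\log\beta_n$. Thus (2) and (18) give
$$\limsup_N N^{-2}Q(0)\le\log\frac{k^2}{k^2-1}.$$
Letting $k\to\infty$ yields $Q(0)=o(N^2)$. A nonnegative function with $|Q''|\le C$ satisfies $Q'(0)^2\le2CQ(0)$. Therefore $\mathbb EZ_{x^2}=\ell_\rho'(0)+o(N)=NL^2/2+o(N)$. ∎

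## 5 Application

We now carry the arguments over to three further systems. The conditions in this section are sufficient, and we do not claim that they are necessary.

### 5.1 1D Polynomial Potentials

After translation and scaling, any confining polynomial potential of degree $p\ge4$ has the form
$$V(x)=\frac{x^p}p-\frac{a\,x^{p-2}}{p-2}+(\text{terms of degree at most }p-3),\qquad V(0)=0,$$
with $p$ even. No symmetry is assumed. Let $\mathcal A=\partial^2-V'\partial$.

**Theorem 5.1.** If $\nu$ is uniform on $[-L,L]$ and $L^2>4a/(p-2)$, then $\sigma(\mathcal A_N)$ converges to the spectrum of $\mathcal A$ on $L^2(\mathbb R,e^{-V}dx)$.

*Proof.* Use the $p$ rays in the directions $\zeta^k$, where $\zeta=e^{2\pi i/p}$, and put $R=N^{1/p}$. On sectors of half-angle $2\pi/(5p)$, the arguments of the appendix give solutions $u_k\to1$ and the asymptotics $I_k(q)\sim(\zeta^kR)^jJ_k$. The phase is now
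$$\varphi(y)=\log y-\frac{y^p}p+\tau^2\Big(\frac{ay^{p-2}}{p-2}-\frac{\mu_2}{2y^2}\Big)+O(\tau^3),\qquad \tau=\zeta^{-k}/R .$$
Up to a term independent of $k$,
$$\log|J_k|=-\frac N{R^2}\Big[\Big(\frac{L^2}4-\frac a{p-2}\Big)\cos\frac{4\pi k}p+o(1)\Big].$$
So $J_0$ and $J_{p/2}$ are negligible compared with every other $J_k$.

The kernel of $P$ in $\mathcal F_{N+p-2}$ is spanned by $q_j=(I-P)(x^j\pi_N)$, $0\le j\le p-3$. These satisfy the hypothesis of Lemma 4.4, because $P(x^j\pi_N)$ is a combination of $\pi_{N-1},\dots,\pi_{N-j}$ with bounded coefficients. The polynomial $Tx^n$ has highest term $-nx^{n+p-2}$ and lowest term $n(n-1)x^{n-2}$. The proof of Lemma 4.5 therefore applies to $\det[\mathbf u,\mathbf u',\mathbf I(q_0),\dots,\mathbf I(q_{p-3})]$.

By Laplace expansion, the characteristic polynomial is proportional to
$$\sum_{j<k}(v_{jk}+o(1))\,\frac{\Omega_{jk}}{J_jJ_k},$$
where the $v_{jk}$ are nonzero Vandermonde determinants. The term $\Omega_{0,p/2}$ dominates. Its zeros are the eigenvalues on $\mathbb R$. They are simple, since its derivative at a zero is $\pm\int_{\mathbb R}u_0u_{p/2}e^{-V}dx\ne0$. Hurwitz's theorem completes the proof. ∎

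### 5.2 Networks of Bistable Units

Let $B$ be any real $d\times d$ matrix and let $h\in\mathbb R^d$. Consider the system, in general nonreversible,
$$dX_i=\big(-X_i^3+(BX)_i+h_i\big)dt+\sqrt2\,dW_i,$$
and put
$$a=\max_i\Big(B_{ii}+\frac34\sum_{j\ne i}|B_{ij}|+\frac14\sum_{j\ne i}|B_{ji}|\Big).$$

**Theorem 5.2.** Let $(\nu_N)$ be wide for this $a$. With sampling measure $\nu_N^{\otimes d}$ and dictionary $\mathcal F_N^{\otimes d}$, the estimate (10) holds on $\mathbb R^d$ with weight $w_d=\prod_iw(x_i)$.

*Proof.* Use the tensor basis, and measure orders with $\mathsf n=\sum_i\mathsf n_i$. The projection is $P^{\otimes d}$. Lemma 4.8 applies to each $\partial_i^2+(B_{ii}x_i-x_i^3)\partial_i$, and $h_i\partial_i=O_{3/4}$.

For $i\ne j$, the term $x_j\partial_i$ raises one degree by one, so $P$ and $\Pi$ act on it in the same way. Moreover,
$$x_j\partial_i=\mathsf n_i^{3/8}\mathsf n_j^{1/8}\,S_jS_i^*\,\mathsf n_i^{3/8}\mathsf n_j^{1/8}+O_{3/4}.$$
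By Young's inequality, the quadratic form of the leading term has modulus at most $\frac34\|\mathsf n_i^{1/2}f\|^2+\frac14\|\mathsf n_j^{1/2}f\|^2$. Summing gives (15).

Young's inequality also gives $\sum_{i,j}B_{ij}x_i^3x_j\le a\sum_ix_i^4$. Hence
$$\mathcal Aw_d/w_d\le(a-\alpha)\sum_ix_i^4+C(1+|x|^3),$$
which is bounded above. The bounds of Lemma 4.9 multiply, and $\mathcal A-\mathcal A_N$ vanishes on a basis element unless one of its indices is at least $N-2$. This gives (16), and the telescoping argument proves (10). ∎

For diffusively coupled double wells, $B$ equals $a_0I$ minus the Laplacian of an undirected weighted graph, and $a=a_0$. Uniform sampling on $[-L,L]^d$ with $L^2>2a_0$ therefore suffices for every dimension and coupling strength.

### 5.3 2D Stuart–Landau Equation

The first example in [1] is
$$dZ=\big((\delta+i\gamma)Z-(\kappa+i\beta)|Z|^2Z\big)dt+\epsilon\,(dW_1+i\,dW_2),\qquad \kappa,\epsilon>0.$$

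**Theorem 5.3.** Let $\nu$ be uniform on the annulus $r_0\le|z|\le r_1$, and use the polynomials in $(z,\bar z)$ of total degree less than $N$. Suppose that
$$r_0^2+r_1^2>2\delta/\kappa .$$
Rescale so that $\kappa=\epsilon=1$, which preserves this condition. For $\delta<\alpha<(r_0^2+r_1^2)/2$, the estimate (10) holds on the whole plane, with $w=e^{|z|^4/2-\alpha|z|^2}$ and some $\eta>0$.

*Proof.* The generator and the projection preserve angular modes. By linearity and conjugation, it suffices to treat the functions $z^\ell g(s)$, with $s=|z|^2$ and $\ell\ge0$ fixed. On $g$, the generator acts as
$$2s\partial^2+2(\ell+1)\partial+2s(\delta-s)\partial+\ell\big(\delta+i\gamma-(1+i\beta)s\big).$$
The projection is that of $L^2([r_0^2,r_1^2],s^\ell ds)$ onto degrees less than $N'=\lceil(N-\ell)/2\rceil$. For an almost everywhere positive weight, the zeros of the orthogonal polynomials follow the arcsine law [15, §12.7]. Thus $\mu_1\to(r_0^2+r_1^2)/2$.

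Take the Faber polynomials of $\pi_{N'}^{1/N'}$ and put $e_n=F_n/\sqrt{n!}$. The generator raises the degree by one, so $\mathcal A_N=\Pi\mathcal A$. From (12),
$$s=S\mathsf n^{1/2}+\mu_1+O_{-1/2},\qquad \partial=S^*\mathsf n^{1/2}+O_{-1/2},$$
and hence
$$\tfrac12\mathcal A=\mathsf n^{3/4}(S^*-S)\mathsf n^{3/4}+\mathsf n^{1/2}(\delta-2\mu_1+\mu_1S^{*2})\mathsf n^{1/2}+O_{1/2}.$$
Since $\mu_1\ge0$ and $\lim\mu_1>\delta$, this gives (15).

In the proof of Lemma 4.9, put $s=\sqrt n\,y$. Near $y=1$,
$$\log\frac{s^{\ell/2}|\Phi(s)|^n}{\sqrt{n!}\,w}\le n\Big(\log y+\frac{1-y^2}2\Big)+\sqrt n\Big(\alpha y-\frac{\mu_1}y\Big)+O(\log n).$$
Away from $y=1$ the bound is exponentially small, as before. So $\|z^\ell e_n\|_w\le Ce^{-\eta'\sqrt n}$ for $0<\eta'<\lim\mu_1-\alpha$, and (16) follows for $\eta<\eta'/\sqrt2$. Finally, $\mathcal Aw/w=2(\delta-\alpha)s^2+O(1+s)$ is bounded above. The telescoping argument proves (10). ∎

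When the annulus contains the limit cycle, the condition says that it has more area outside the cycle than inside. The annulus of [1] satisfies it, since $0.4^2+0.8^2>2\cdot0.25$, although that experiment uses a Fourier dictionary.

## 6 Conclusion

For the double well with a polynomial dictionary, SDMD and gEDMD impose no condition at the edge of the sampling window. They impose conditions at infinity in the complex plane, and two moments determined by the data select the directions. The real directions give the diffusion on the whole line. The imaginary directions give the ghost spectrum, and adjacent directions give persistent oscillation.

Our results assume exact generator values and exact arithmetic. The effects of estimated coefficients and of regularization remain open, as do the sharp thresholds for general networks.

## References

1. Y. Xu, K. Shao, I. Ishikawa, Y. Hashimoto, N. Logothetis, Z. Shen. A data-driven framework for Koopman semigroup estimation in stochastic dynamical systems. arXiv:2501.13301.
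2. M. O. Williams, I. G. Kevrekidis, C. W. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. *J. Nonlinear Sci.* 25, 2015.
3. S. Klus, F. Nüske, S. Peitz, J.-H. Niemann, C. Clementi, C. Schütte. Data-driven approximation of the Koopman generator: model reduction, system identification, and control. *Physica D* 406, 2020.
4. M. Korda, I. Mezić. On convergence of extended dynamic mode decomposition to the Koopman operator. *J. Nonlinear Sci.* 28, 2018.
5. L. Llamazares-Elias, S. Llamazares-Elias, J. Latz, S. Klus. Data-driven approximation of Koopman operators and generators: convergence rates and error bounds. arXiv:2405.00539.
6. A. Čukarska, M. Gollwitzer, V. M. Li, V. Fediukov, Z. Monfared, F. Dietrich. Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems. arXiv:2610.39897.
7. C. L. Wormell. Orthogonal polynomial approximation and extended dynamic mode decomposition in chaos. arXiv:2305.08074.
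8. D. F. Griffiths. The 'no boundary condition' outflow boundary condition. *Int. J. Numer. Methods Fluids* 24, 1997.
9. M. Renardy. Imposing 'no' boundary condition at outflow: why does it work? *Int. J. Numer. Methods Fluids* 24, 1997.
10. K. J. Burns, I. Fontana, D. Lecoanet, G. M. Vasil. Characterization of the tau spectrum for eigenvalue problems. arXiv:2610.40307.
11. M. Tater, A. V. Turbiner. Failure of the Hill determinant method for the sextic anharmonic oscillator. *J. Phys. A* 26, 1993.
12. Y. Sibuya. *Global Theory of a Second Order Linear Ordinary Differential Equation with a Polynomial Coefficient.* North-Holland, 1975.
13. J. H. Curtiss. Faber polynomials and the Faber series. *Amer. Math. Monthly* 78, 1971.
14. W. Gautschi. *Orthogonal Polynomials: Computation and Approximation.* Oxford University Press, 2004.
15. G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
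16. E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1996.
17. D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.
18. E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton University Press, 1970.
19. J. Breuer, M. Duits. The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. *Adv. Math.* 265, 2014.

## Appendix: Subdominant Solutions and Saddle Points

**Proof of Lemma 4.3.** Far out in the $k$-th sector, the radial derivative of $\operatorname{Re}V$ is at least $|x|^3/C$. Consider
$$u(x)=1+\lambda\int_x^\infty e^{V(s)}\int_s^\infty e^{-V(t)}u(t)\,dt\,ds,$$
with both integrals taken along the ray through $x$. The $j$-th term of its Neumann series is analytic and bounded by $(C|\lambda||x|^{-2})^j/j!$. The sum solves $\mathcal Au=\lambda u$ and has the stated asymptotics. It extends to an entire function because the equation is linear with entire coefficients.

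Substitution in the integral equation gives $u_{k+2}(x)=u_k(-x)$ and $u_1(x,\lambda;a)=u_0(-ix,-\lambda;-a)$. This proves (3), with $\tilde g_{o}(\lambda;a)=g_{o}(-\lambda;-a)$ and likewise for $\tilde g_e$. These functions are real for real $\lambda$.

A second solution at $+\infty$ is $u_0\int^xe^Vu_0^{-2}\sim e^V/x^3$, which is not in $L^2(e^{-V}dx)$. Hence $\lambda$ is an eigenvalue exactly when $u_0$ is odd or even, that is, when $g_o$ or $g_e$ vanishes. For real $\lambda$, Green's formula gives
$$g_e\,\partial_\lambda g_o-g_o\,\partial_\lambda g_e=\int_0^\infty u_0^2e^{-V}dx>0,$$
so these zeros are simple. ∎

**Proof of Lemma 4.4.** Put $x=i^kRy$ and $\tau=i^{-k}/R$. Fix a small $\delta>0$. On the disc $|y-1|\le2\delta$, for large $N$,
$$q\,u_k\,e^{-V}=(i^kR)^{N+j}\,y^je^{N\varphi(y)}\big(1+O(1/R)\big),\qquad \operatorname{Re}\varphi''\le-2 .$$
The critical point satisfies $y_*=1+O(1/R)$ and $\varphi''(y_*)=-4+O(1/R)$.

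Replace the segment $[1-\delta,1+\delta]$ by $y_*+[-\delta,\delta]$, joined to the real axis by two segments of length $O(1/R)$. On the horizontal segment, set $y=y_*+s/\sqrt N$. Then $|e^{N(\varphi(y)-\varphi(y_*))}|\le e^{-s^2}$, and $e^{N(\varphi(y)-\varphi(y_*))}\to e^{-2s^2}$. By dominated convergence, this segment contributes $(i^kR)^jJ_k(1+o(1))$.

On the two short segments, $\operatorname{Re}\varphi\le-1/4-c_\delta$ for some $c_\delta>0$. On the rest of the ray, $u_k$ is bounded, and the maximum principle gives $|q(x)|\le C(|x|+3\Lambda)^{N+j}$. That part contributes at most
$$CR^{N+j+1}\int_{y\ge0,\ |y-1|\ge\delta}(y+3\Lambda/R)^{N+j}\,e^{-Ny^4/4+|a|\sqrt Ny^2/2}\,dy .$$
The function $\log y-y^4/4$ has its unique maximum at $y=1$, so this is $O(R^{N+j+1}e^{-N/4-c_\delta'N})$ with $c_\delta'>0$. Since $\operatorname{Re}\varphi(y_*)=-1/4+O(1/R)$, both remainders are negligible. All bounds are locally uniform in $\lambda$. ∎
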